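\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Neumann series for the Moore--Penrose inverse of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical perturbation bounds for the Moore--Penrose inverse compare $(A+E)^{\dagger}$ with $A^{\dagger}$. We extend them to Taylor approximations of every order. If $A$ and $A+E$ have full column rank, a weighted Frobenius norm of the remainder satisfies an exact identity. This gives the same Frobenius bound as for the Neumann series of an ordinary inverse, with constant one and no restriction on the size of $E$. If also $\|EA^{\dagger}\|_{2}<1$, the best dimension-free constant in the spectral norm is $\sqrt{2}$ at every order. For $A$ of any rank and $E$ preserving that rank, we give a series that converges to $(A+E)^{\dagger}$ whenever $\|EA^{\dagger}\|_{2}<1$ and $\|A^{\dagger}E\|_{2}<1$. The best constants for its $k$th remainder have order $k$ in the spectral norm and $\sqrt{k}$ in the Frobenius norm. Finally, even when arbitrary polynomials of the same degree are allowed, the equal-rank bound of Meng and Zheng extends to all orders with constant one, for all matrices of a given rank, if and only if that rank is one or full.
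\end{abstract}

\section{Introduction}

Throughout, $\mathbb{C}^{m\times n}_{r}$ stands for the complex $m\times n$ matrices of rank $r$. We write $M^{\ast}$ for the conjugate transpose of $M$, and $\|M\|_{2}$, $\|M\|_{F}$, and $\|M\|_{\rm tr}$ for its spectral, Frobenius, and trace norms. The symbol $\|M\|_{\mathscr{U}}$ means any unitarily invariant norm, that is, a fixed symmetric gauge function of the singular values, padded with zeros if necessary.

The Moore--Penrose (MP) inverse $M^{\dagger}$ is the one matrix for which $MM^{\dagger}M=M$, $M^{\dagger}MM^{\dagger}=M^{\dagger}$, and both $MM^{\dagger}$ and $M^{\dagger}M$ are Hermitian. The vector $M^{\dagger}\mathbf{b}$ is the shortest minimizer of $\|M\mathbf{x}-\mathbf{b}\|_{2}$, and $P_{M}=MM^{\dagger}$ projects orthogonally onto the range of $M$. We put $P_{M}^{\perp}=I-P_{M}$.

Let $A\in\mathbb{C}^{m\times n}_{r}$ with $r\geq1$, and let $B=A+E\in\mathbb{C}^{m\times n}_{s}$. For nonsingular matrices, the effect of $E$ is described to all orders by the Neumann series and its remainder:
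\begin{equation}\label{Neumann}
B^{-1}-\sum_{j=0}^{k-1}(-A^{-1}E)^{j}A^{-1}=B^{-1}(-EA^{-1})^{k}.
\end{equation}
The perturbation theory of the MP inverse has concentrated on the case $k=1$. For $s=r$, Wedin~\cite{Wedin} proved that
\begin{equation}\label{Wedin}
\|B^{\dagger}-A^{\dagger}\|_{2}\leq\mu\|A^{\dagger}\|_{2}\|B^{\dagger}\|_{2}\|E\|_{2},
\end{equation}
with $\mu=\sqrt{2}$ in full rank and $\mu=\frac{1+\sqrt{5}}{2}$ in general. Meng and Zheng~\cite{Meng} found that nothing is lost in the Frobenius norm: if $s=r$, then
\begin{equation}\label{Meng}
\|B^{\dagger}-A^{\dagger}\|_{F}\leq\|A^{\dagger}\|_{2}\|B^{\dagger}\|_{2}\|E\|_{F}.
\end{equation}
For $s=r=n$, Li et al.~\cite{Li} gave the relative form
\begin{equation}\label{Li}
\|B^{\dagger}-A^{\dagger}\|_{F}\leq\|B^{\dagger}\|_{2}\|EA^{\dagger}\|_{F}.
\end{equation}
Xu~\cite{Xu}, whose paper is our starting point, tightened~\eqref{Meng} and~\eqref{Li} by means of exact decompositions of $\|B^{\dagger}-A^{\dagger}\|_{F}^{2}$.

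Less is known for $k\geq2$. Ben-Israel~\cite{BenIsrael} showed that the series in~\eqref{Neumann} remains valid with $A^{\dagger}$ in place of $A^{-1}$ if $\|A^{\dagger}E\|_{2}<1$ and $E=P_{A}EP_{A^{\ast}}$, which reduces the problem to a nonsingular one. Golub and Pereyra~\cite{Golub} computed the first derivative of the MP inverse at constant rank. Analyticity and recursions for series coefficients are treated in~\cite{Avrachenkov,Chiumiento}. For full column rank, the radius of convergence is implicit in eigenvalue bounds for inexact constraint preconditioners~\cite{Bergamaschi}, and we do not claim it as new. A spectral radius, however, does not bound any given remainder. We know of no earlier sharp counterpart of~\eqref{Wedin}--\eqref{Li} for general $k$.

A small example suggests what to expect. For real $\tau$, take
\begin{displaymath}
A=\begin{pmatrix}1\\0\end{pmatrix},\qquad E=\begin{pmatrix}0\\ \tau\end{pmatrix},\qquad B^{\dagger}=\frac{(1,\ \tau)}{1+\tau^{2}}.
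\end{displaymath}
Here $A^{\dagger}E=0$, so the series $\sum_{j}(-A^{\dagger}E)^{j}A^{\dagger}$ misses the perturbation entirely. Yet the Taylor polynomial of $B^{\dagger}$ of degree $k-1$ in $\tau$ has error exactly $\|B^{\dagger}\|_{2}|\tau|^{k}$, as~\eqref{Neumann} would predict. The usual expansion of $(B^{\ast}B)^{-1}$ does not explain this. Estimated term by term, it produces powers of $2\eta+\eta^{2}$ instead of powers of $\eta=\|EA^{\dagger}\|_{2}$.

We show that the example is typical of full rank. If $s=r=n$ and $T_{j}$ is the term of degree $j$ in the Taylor expansion of $(A+E)^{\dagger}$, then for every $k\geq1$
\begin{displaymath}
\big\|B\big(B^{\dagger}-T_{0}-\cdots-T_{k-1}\big)\big\|_{F}=\|ET_{k-1}\|_{F}=\|AT_{k}\|_{F}.
\end{displaymath}
For nonsingular matrices the three matrices inside the norms agree up to sign. For rectangular matrices they are different in general, but their norms still coincide. We also treat the spectral norm and arbitrary rank. The resulting bounds are collected, in simplified form, in Table~\ref{tab}.

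\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}lcc@{}}
\toprule
Rank & Spectral norm & Frobenius norm\\
\midrule
$r=m=n$, from~\eqref{Neumann} & $\|B^{-1}\|_{2}\,\varepsilon_{2}^{k}$ & $\|B^{-1}\|_{2}\,\varepsilon_{2}^{k-1}\varepsilon_{F}$\\
$r=\min\{m,n\}$, Theorems~\ref{thm:F} and~\ref{thm:2} & $\sqrt{2}\,\|B^{\dagger}\|_{2}\,\varepsilon_{2}^{k}$ & $\|B^{\dagger}\|_{2}\,\varepsilon_{2}^{k-1}\varepsilon_{F}$\\
any $r$, Theorem~\ref{thm:any} & $(4k+1)\dfrac{\|A^{\dagger}\|_{2}\,\varepsilon_{2}^{k}}{1-\varepsilon_{2}}$ & $(2\sqrt{k}+3)\dfrac{\|A^{\dagger}\|_{2}\,\varepsilon_{F}^{k}}{1-\varepsilon_{2}}$\\[1mm]
\bottomrule
\end{tabular}
\caption{\small Bounds for the remainder after $k$ terms when $s=r$ and $\varepsilon_{2}<1$. Here $\varepsilon_{2}=\|A^{\dagger}\|_{2}\|E\|_{2}$ and $\varepsilon_{F}=\|A^{\dagger}\|_{2}\|E\|_{F}$.}
\label{tab}
\end{table}

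The constants $\sqrt{2}$ and $1$ in the second row are the best dimension-free constants for each $k$. The orders $k$ and $\sqrt{k}$ in the third row are optimal for our series. Moreover, for each rank with $2\leq r<\min\{m,n\}$ there is an $A$ for which no polynomial of degree less than $k$ achieves the constant one when $k=3$ (Theorem~\ref{thm:class}). For full column rank we deduce the exact Frobenius norms of all derivatives of the MP inverse, asymptotically sharp bounds for the Taylor coefficients of the polar factor, and an error bound for least squares iterative refinement in exact arithmetic.

Section~\ref{sec:pre} introduces the series and the auxiliary lemmas. Section~\ref{sec:main} contains the theorems, their proofs, and the examples showing sharpness.

\section{Preliminaries}\label{sec:pre}

Let $A\in\mathbb{C}^{m\times n}_{n}$ and $E\in\mathbb{C}^{m\times n}$. Results for full row rank follow by taking conjugate transposes. We set
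\begin{displaymath}
F=EA^{\dagger},\qquad \eta=\|F\|_{2},\qquad B(t)=A+tE\quad(t\in\mathbb{R}).
\end{displaymath}
Since $E=FA$, we have $\|E\mathbf{v}\|_{2}\leq\eta\|A\mathbf{v}\|_{2}$ for all $\mathbf{v}$. In particular, $B(t)$ has full column rank if $|t|\eta<1$. Near $t=0$ we can therefore expand
\begin{equation}\label{series}
\big(B(t)^{\ast}B(t)\big)^{-1}=\sum_{j\geq0}H_{j}t^{j},\qquad B(t)^{\dagger}=\sum_{j\geq0}T_{j}t^{j},\qquad P_{B(t)}=\sum_{j\geq0}\Pi_{j}t^{j}.
\end{equation}
Coefficients with a negative index are zero. The matrices $H_{j}$ and $\Pi_{j}$ are Hermitian, and comparing coefficients gives, for $j\geq0$,
\begin{gather}
A^{\ast}AH_{j}+(A^{\ast}E+E^{\ast}A)H_{j-1}+E^{\ast}EH_{j-2}=\delta_{j0}I,\label{H}\\
T_{j}^{\ast}=AH_{j}+EH_{j-1},\qquad \Pi_{j}=AT_{j}+ET_{j-1}.\label{TPi}
\end{gather}
Thus $T_{j}$ is a homogeneous polynomial of degree $j$ in the entries of $E$ and their conjugates. The first two terms are $T_{0}=A^{\dagger}$ and $T_{1}=-A^{\dagger}EA^{\dagger}+(A^{\ast}A)^{-1}E^{\ast}P_{A}^{\perp}$. With $B=B(1)$, define
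\begin{equation}\label{SD}
S_{k}=T_{0}+\cdots+T_{k-1},\qquad \Delta_{k}=B(B^{\dagger}-S_{k}),
\end{equation}
so that $S_{0}=0$ and $\Delta_{0}=P_{B}$. If $\rank(B)=n$, then $B^{\dagger}-S_{k}=B^{\dagger}\Delta_{k}$. By~\eqref{TPi},
\begin{equation}\label{Ptail}
P_{B}-\sum_{j<k}\Pi_{j}=\Delta_{k}+ET_{k-1}\qquad(k\geq1).
\end{equation}

The first lemma says that a weighted distance to $M^{\dagger}$ is a polynomial once the rank of $M$ is fixed.

\begin{lemma}\label{lem:trace}
If $M\in\mathbb{C}^{m\times n}$ and $X\in\mathbb{C}^{n\times m}$, then
\begin{displaymath}
\|M(M^{\dagger}-X)\|_{F}^{2}=\rank(M)-2\re\tr(MX)+\|MX\|_{F}^{2}.
\end{displaymath}
\end{lemma}

\begin{proof}
Expand $\|P_{M}-MX\|_{F}^{2}$ and use $P_{M}M=M$ and $\|P_{M}\|_{F}^{2}=\rank(M)$.
\end{proof}

The second lemma controls the recurrence~\eqref{H}. It is modeled on the energy method for three-level difference schemes~\cite{Richtmyer}.

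\begin{lemma}\label{lem:energy}
Let $A\in\mathbb{C}^{m\times n}_{n}$ and $E\neq0$. Suppose that $\mathbf{v}_{-1},\mathbf{v}_{0},\mathbf{v}_{1},\ldots\in\mathbb{C}^{n}$ satisfy
\begin{equation}\label{rec}
A^{\ast}A\mathbf{v}_{j+1}+(A^{\ast}E+E^{\ast}A)\mathbf{v}_{j}+E^{\ast}E\mathbf{v}_{j-1}=0\qquad(j\geq0).
\end{equation}
Put $\mathbf{y}_{j}=A\mathbf{v}_{j}+E\mathbf{v}_{j-1}$ and $\mathbf{z}_{j}=\eta^{-1}E\mathbf{v}_{j}+\eta A\mathbf{v}_{j-1}$. Then, for $k\geq0$,
\begin{displaymath}
\|\mathbf{y}_{k}\|_{2}^{2}+\|\mathbf{z}_{k}\|_{2}^{2}\leq\eta^{2k}\big(\|\mathbf{y}_{0}\|_{2}^{2}+\|\mathbf{z}_{0}\|_{2}^{2}\big).
\end{displaymath}
\end{lemma}

\begin{proof}
Fix $j\geq0$ and let $\mathbf{d}=\mathbf{v}_{j+1}-\eta^{2}\mathbf{v}_{j-1}$. Then $\eta\mathbf{z}_{j}=\mathbf{y}_{j+1}-A\mathbf{d}$ and $\mathbf{z}_{j+1}=\eta\mathbf{y}_{j}+\eta^{-1}E\mathbf{d}$. Taking squared norms in both relations, we obtain
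\begin{multline*}
\|\mathbf{y}_{j+1}\|_{2}^{2}+\|\mathbf{z}_{j+1}\|_{2}^{2}-\eta^{2}\big(\|\mathbf{y}_{j}\|_{2}^{2}+\|\mathbf{z}_{j}\|_{2}^{2}\big)\\
=2\re\big(\mathbf{d}^{\ast}(A^{\ast}\mathbf{y}_{j+1}+E^{\ast}\mathbf{y}_{j})\big)+\eta^{-2}\|E\mathbf{d}\|_{2}^{2}-\|A\mathbf{d}\|_{2}^{2}.
\end{multline*}
The recurrence~\eqref{rec} says that $A^{\ast}\mathbf{y}_{j+1}+E^{\ast}\mathbf{y}_{j}=0$, and $\|E\mathbf{d}\|_{2}\leq\eta\|A\mathbf{d}\|_{2}$. Hence the right-hand side is nonpositive, and induction completes the proof.
\end{proof}

We also use two known facts. The first is Banach's theorem on symmetric forms~\cite{Banach}. The second follows from the CS decomposition; see~\cite[Section~I.5]{StewartSun}.

\begin{lemma}\label{lem:Banach}
If $L$ is a real symmetric $k$-linear form on a real Euclidean space and $|L(x,\ldots,x)|\leq c\|x\|^{k}$ for all $x$, then $|L(x_{1},\ldots,x_{k})|\leq c\|x_{1}\|\cdots\|x_{k}\|$ for all $x_{1},\ldots,x_{k}$.
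\end{lemma}

\begin{lemma}\label{lem:CS}
If $A,B\in\mathbb{C}^{m\times n}$ have the same rank, then $P_{B}P_{A}^{\perp}$ and $P_{B}^{\perp}P_{A}$ have the same singular values.
\end{lemma}

\section{Main results}\label{sec:main}

We begin with the exact identity. It needs no assumption on the size of $E$, and it allows the rank to drop.

\begin{theorem}\label{thm:F}
Let $A\in\mathbb{C}^{m\times n}_{n}$, $B=A+E\in\mathbb{C}^{m\times n}_{s}$, and $k\geq1$. Then
\begin{gather}
\|B(B^{\dagger}-S_{k})\|_{F}^{2}=\|ET_{k-1}\|_{F}^{2}-(n-s),\label{id1}\\
\|AT_{k}\|_{F}=\|ET_{k-1}\|_{F}\leq\|EA^{\dagger}\|_{2}^{k-1}\|EA^{\dagger}\|_{F}.\label{id2}
\end{gather}
In particular, if $s=n$, then
\begin{equation}\label{boundF}
\|B^{\dagger}-S_{k}\|_{F}\leq\|B^{\dagger}\|_{2}\|EA^{\dagger}\|_{2}^{k-1}\|EA^{\dagger}\|_{F}.
\end{equation}
For every $A$ and $k$, equality holds in~\eqref{boundF} for some $E\neq0$.
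\end{theorem}

\begin{proof}
Let $S(t)=\sum_{j<k}T_{j}t^{j}$, and consider the real polynomial
\begin{displaymath}
\varphi(t)=n-2\re\tr\big(B(t)S(t)\big)+\|B(t)S(t)\|_{F}^{2}.
\end{displaymath}
Its degree is at most $2k$, and its coefficient of $t^{2k}$ is $\|ET_{k-1}\|_{F}^{2}$. For small $t$ the rank of $B(t)$ is $n$, so Lemma~\ref{lem:trace} gives
\begin{displaymath}
\varphi(t)=\big\|B(t)\big(B(t)^{\dagger}-S(t)\big)\big\|_{F}^{2}=t^{2k}\|AT_{k}\|_{F}^{2}+O(t^{2k+1}).
\end{displaymath}
All lower coefficients of $\varphi$ therefore vanish, and
\begin{displaymath}
\varphi(t)=t^{2k}\|AT_{k}\|_{F}^{2}=t^{2k}\|ET_{k-1}\|_{F}^{2}\qquad\text{for all }t\in\mathbb{R}.
\end{displaymath}
Lemma~\ref{lem:trace} at $t=1$ now yields~\eqref{id1}. We also have the equality in~\eqref{id2}. The inequality follows by induction, because $ET_{0}=F$ and $\|ET_{j}\|_{F}=\|FAT_{j}\|_{F}\leq\eta\|AT_{j}\|_{F}$. If $s=n$, then $B^{\dagger}-S_{k}=B^{\dagger}\Delta_{k}$ gives~\eqref{boundF}.

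Let $\sigma$ be the smallest singular value of $A$, with unit left and right singular vectors $\mathbf{u}$ and $\mathbf{v}$. Take $E=-\tau\mathbf{u}\mathbf{v}^{\ast}$ with $0<\tau<\sigma$. Then $T_{j}=\tau^{j}\sigma^{-j-1}\mathbf{v}\mathbf{u}^{\ast}$ for $j\geq1$, and both sides of~\eqref{boundF} equal $(\tau/\sigma)^{k}/(\sigma-\tau)$.
\end{proof}

\begin{remark}
For $k=1$, the estimate~\eqref{boundF} is~\eqref{Li}. For every $k$, the identity~\eqref{id1} determines the weighted error from the last term computed and the rank of $B$, without knowledge of $B^{\dagger}$.
\end{remark}

\begin{remark}
The same count of zeros gives an exact interpolation formula. Let $t_{1},\ldots,t_{k}$ be real nodes, repetitions allowed, at which $B(t)$ has rank $n$. Let $S(t)$ be the Hermite interpolant of $B(t)^{\dagger}$ of degree less than $k$, and let $L$ be its coefficient of $t^{k-1}$. A node of multiplicity $\nu$ is a zero of $\varphi$ of order at least $2\nu$. Hence, whenever $\rank(B(t))=n$,
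\begin{displaymath}
\big\|B(t)\big(B(t)^{\dagger}-S(t)\big)\big\|_{F}=\|EL\|_{F}\,|t-t_{1}|\cdots|t-t_{k}|.
\end{displaymath}
\end{remark}

Theorem~\ref{thm:F} has the following two consequences. In the first, matrices are regarded as points of a real vector space.

\begin{corollary}\label{cor:der}
Let $f(M)=M^{\dagger}$, $A\in\mathbb{C}^{m\times n}_{n}$, and $k\geq1$. The $k$th Fr\'echet derivative of $f$ satisfies
\begin{displaymath}
\|f^{(k)}(A)[E_{1},\ldots,E_{k}]\|_{F}\leq k!\,\|A^{\dagger}\|_{2}\prod_{j=1}^{k}\|E_{j}A^{\dagger}\|_{F}.
\end{displaymath}
Its norm as a multilinear map, with the Frobenius norm on all spaces, is exactly $k!\,\|A^{\dagger}\|_{2}^{k+1}$.
\end{corollary}

\begin{proof}
We have $f^{(k)}(A)[E,\ldots,E]=k!\,T_{k}$, and $\|T_{k}\|_{F}\leq\|A^{\dagger}\|_{2}\|EA^{\dagger}\|_{F}^{k}$ by~\eqref{id2}. The map $E\mapsto\|EA^{\dagger}\|_{F}$ is a Euclidean norm. Apply Lemma~\ref{lem:Banach} to $\re\tr(Y^{\ast}f^{(k)}(A)[E_{1},\ldots,E_{k}])$ for each $Y$ with $\|Y\|_{F}=1$. This proves the inequality. The example at the end of the preceding proof attains $k!\,\|A^{\dagger}\|_{2}^{k+1}$.
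\end{proof}

\begin{corollary}\label{cor:polar}
Let $A\in\mathbb{C}^{m\times n}_{n}$ and $\|A^{\dagger}\|_{2}\|E\|_{2}<1$. The polar factor $W(t)=B(t)(B(t)^{\ast}B(t))^{-1/2}$ equals its Taylor series $\sum_{k}W_{k}t^{k}$ for $|t|\leq1$, and for $k\geq1$
\begin{displaymath}
\|W_{k}\|_{F}\leq\gamma_{k}\|A^{\dagger}\|_{2}^{k}\|E\|_{2}^{k-1}\|E\|_{F},\qquad \gamma_{k}=\frac{\Gamma(\frac{k}{2})}{\sqrt{\pi}\,\Gamma(\frac{k+1}{2})}.
\end{displaymath}
The constants $\gamma_{k}\sim\sqrt{2/(\pi k)}$ are asymptotically sharp as $k\to\infty$.
\end{corollary}

\begin{proof}
We have $W(t)^{\ast}=\frac{2}{\pi}\int_{0}^{\infty}(B(t)^{\ast}B(t)+\lambda^{2}I)^{-1}B(t)^{\ast}\,d\lambda$. The integrand consists of the first $m$ columns of the MP inverse of $\binom{A}{\lambda I}+t\binom{E}{0}$. Put $\sigma=1/\|A^{\dagger}\|_{2}$. By Theorem~\ref{thm:F}, the integrand equals its Taylor series for $|t|\leq1$, and its $k$th coefficient has Frobenius norm at most $(\sigma^{2}+\lambda^{2})^{-(k+1)/2}\|E\|_{2}^{k-1}\|E\|_{F}$ for $k\geq1$. Since
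\begin{displaymath}
\frac{2}{\pi}\int_{0}^{\infty}(\sigma^{2}+\lambda^{2})^{-(k+1)/2}\,d\lambda=\gamma_{k}\sigma^{-k}\leq\sigma^{-k},
\end{displaymath}
we may integrate term by term, and the bound follows. For $A=(1,0)^{T}$ and $E=(0,1)^{T}$, we have $W(t)=(1,t)^{T}/\sqrt{1+t^{2}}$ and $\|W_{k}\|_{F}=\big|\binom{-1/2}{\lfloor k/2\rfloor}\big|\sim\sqrt{2/(\pi k)}$.
\end{proof}

The next theorem shows that the factor $\sqrt{2}$ in~\eqref{Wedin} does not accumulate as the order increases.

\begin{theorem}\label{thm:2}
Let $A\in\mathbb{C}^{m\times n}_{n}$, $B=A+E$, and $\eta=\|EA^{\dagger}\|_{2}$. Then
\begin{equation}\label{coef2}
\|AT_{k}\|_{2}\leq\sqrt{2}\,\eta^{k}\qquad(k\geq0).
\end{equation}
If $\eta<1$ and $k\geq1$, then
\begin{gather}
\|B(B^{\dagger}-S_{k})\|_{2}\leq\sqrt{2}\,\eta^{k},\qquad \|B^{\dagger}-S_{k}\|_{2}\leq\sqrt{2}\,\|B^{\dagger}\|_{2}\,\eta^{k},\label{bound2}\\
\|B^{\dagger}-S_{k}\|_{\mathscr{U}}\leq3\sqrt{2}\,\|B^{\dagger}\|_{2}\,\eta^{k-1}\|EA^{\dagger}\|_{\mathscr{U}}.\label{boundU}
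\end{gather}
For each $k\geq1$, the constant $\sqrt{2}$ in~\eqref{coef2} and~\eqref{bound2} is best possible when $(m,n)=(k+2,k+1)$.
\end{theorem}

\begin{proof}
We may assume $E\neq0$. Let $\mathbf{u}\in\mathbb{C}^{m}$ be a unit vector. By~\eqref{H}, the vectors $\mathbf{v}_{j}=H_{j}A^{\ast}\mathbf{u}$ satisfy~\eqref{rec}. For this sequence,
\begin{displaymath}
\mathbf{y}_{0}=P_{A}\mathbf{u},\qquad\mathbf{z}_{0}=\eta^{-1}F\mathbf{u},\qquad\mathbf{y}_{k}=(AT_{k})^{\ast}\mathbf{u}.
\end{displaymath}
Lemma~\ref{lem:energy} gives~\eqref{coef2}.

Now let $\eta<1$. Put $\mathbf{w}=B^{\dagger}\mathbf{u}$, so that $B^{\ast}B\mathbf{w}=B^{\ast}\mathbf{u}$, and take instead
\begin{displaymath}
\mathbf{v}_{j}=\mathbf{w}-\sum_{i<j}H_{i}B^{\ast}\mathbf{u}\qquad(j\geq-1).
\end{displaymath}
Summing~\eqref{H} over the indices $0,\ldots,j$ shows that the left-hand side of~\eqref{rec} equals $B^{\ast}B\mathbf{w}-B^{\ast}\mathbf{u}=0$. By~\eqref{TPi},
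\begin{displaymath}
\mathbf{y}_{k}=B\mathbf{w}-S_{k}^{\ast}B^{\ast}\mathbf{u}=\Delta_{k}^{\ast}\mathbf{u}.
\end{displaymath}
Since $\mathbf{v}_{-1}=\mathbf{v}_{0}=\mathbf{w}$, we have $\mathbf{y}_{0}=P_{B}\mathbf{u}$ and
\begin{displaymath}
\|\mathbf{y}_{0}\|_{2}^{2}-\|\mathbf{z}_{0}\|_{2}^{2}=(1-\eta^{2})\big(\|A\mathbf{w}\|_{2}^{2}-\eta^{-2}\|E\mathbf{w}\|_{2}^{2}\big)\geq0.
\end{displaymath}
Lemma~\ref{lem:energy} yields $\|\Delta_{k}\|_{2}\leq\sqrt{2}\,\eta^{k}$ for all $k\geq0$, which proves~\eqref{bound2}.

For~\eqref{boundU}, the relation $B(t)^{\dagger}B(t)=I$ gives $S_{k}A=I-S_{k-1}E$ and $B^{\dagger}A=I-B^{\dagger}E$. Hence
\begin{equation}\label{DA}
\Delta_{k}A=-\Delta_{k-1}E.
\end{equation}
Also $P_{A}^{\perp}\sum_{j<k}\Pi_{j}=P_{A}^{\perp}BS_{k-1}$ by~\eqref{TPi}, so $P_{A}^{\perp}(P_{B}-\sum_{j<k}\Pi_{j})=P_{A}^{\perp}P_{B}\Delta_{k-1}$. We take conjugate transposes in the last relation and combine it with~\eqref{Ptail} and~\eqref{DA}. This gives
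\begin{displaymath}
\Delta_{k}=\Delta_{k}P_{A}+\Delta_{k}P_{A}^{\perp}=-\Delta_{k-1}F+\Delta_{k-1}^{\ast}P_{B}P_{A}^{\perp}-FAT_{k-1}P_{A}^{\perp}.
\end{displaymath}
As $P_{B}^{\perp}P_{A}=-P_{B}^{\perp}F$, Lemma~\ref{lem:CS} shows that $\|P_{B}P_{A}^{\perp}\|_{\mathscr{U}}\leq\|F\|_{\mathscr{U}}$. Each of the three terms thus has norm at most $\sqrt{2}\,\eta^{k-1}\|F\|_{\mathscr{U}}$, and~\eqref{boundU} follows.

For sharpness, let $n=k+1$ and $m=k+2$, and define $A\mathbf{e}_{j}=\mathbf{e}_{j}$ and $E\mathbf{e}_{j}=\mathbf{e}_{j+1}$ on the standard basis vectors. Then $\eta=1$, $A^{\ast}A=E^{\ast}E=I$, and $A^{\ast}E+E^{\ast}A$ has ones next to the diagonal and zeros elsewhere. By~\eqref{H}, $H_{j}\mathbf{e}_{n}=(-1)^{j}\mathbf{e}_{n-j}$ for $0\leq j\leq k$. Therefore $T_{k}^{\ast}\mathbf{e}_{n}=(-1)^{k}(\mathbf{e}_{1}-\mathbf{e}_{3})$, and $\|AT_{k}\|_{2}=\|T_{k}\|_{2}=\sqrt{2}$. Replacing $E$ by $\tau E$ and letting $\tau\downarrow0$ shows that both estimates in~\eqref{bound2} are sharp as well.
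\end{proof}

Theorem~\ref{thm:2} applies to Bj\"orck's iterative refinement for least squares problems~\cite{Bjorck}; see also~\cite{Carson}. Those works analyze rounding errors. Here the arithmetic is exact, and the corrections for a problem with matrix $B$ are computed with a fixed nearby matrix $A$. Write $K_{M}=\left(\begin{smallmatrix}I&M\\M^{\ast}&0\end{smallmatrix}\right)$.

\begin{corollary}\label{cor:IR}
Let $A\in\mathbb{C}^{m\times n}_{n}$, $B=A+E$, $\eta=\|EA^{\dagger}\|_{2}<1$, and $\mathbf{x}=B^{\dagger}\mathbf{b}$. Starting from $\mathbf{r}_{0}=0$ and $\mathbf{x}_{0}=0$, define
\begin{displaymath}
\binom{\mathbf{r}_{k+1}}{\mathbf{x}_{k+1}}=\binom{\mathbf{r}_{k}}{\mathbf{x}_{k}}+K_{A}^{-1}\left(\binom{\mathbf{b}}{0}-K_{B}\binom{\mathbf{r}_{k}}{\mathbf{x}_{k}}\right).
\end{displaymath}
Then, for $k\geq1$,
\begin{displaymath}
\|B(\mathbf{x}-\mathbf{x}_{k})\|_{2}\leq\sqrt{2}\,\eta^{k-1}\min\big\{\eta\|\mathbf{b}\|_{2},\ \|E\mathbf{x}_{1}\|_{2}+\eta\|\mathbf{r}_{1}\|_{2}\big\}.
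\end{displaymath}
\end{corollary}

\begin{proof}
The $k$th iterate is $\sum_{j<k}(I-K_{A}^{-1}K_{B})^{j}K_{A}^{-1}\binom{\mathbf{b}}{0}$. These summands are the Taylor coefficients of $K_{B(t)}^{-1}\binom{\mathbf{b}}{0}$, whose lower block is $B(t)^{\dagger}\mathbf{b}$. Hence $\mathbf{x}_{k}=S_{k}\mathbf{b}$ and $B(\mathbf{x}-\mathbf{x}_{k})=\Delta_{k}\mathbf{b}$. Since $\mathbf{b}=A\mathbf{x}_{1}+\mathbf{r}_{1}$, the relation~\eqref{DA} also gives $\Delta_{k}\mathbf{b}=-\Delta_{k-1}E\mathbf{x}_{1}+\Delta_{k}\mathbf{r}_{1}$. Now use $\|\Delta_{j}\|_{2}\leq\sqrt{2}\,\eta^{j}$.
\end{proof}

To pass to arbitrary rank, we need estimates for the series of the projection.

\begin{lemma}\label{lem:proj}
Let $A\in\mathbb{C}^{m\times n}_{n}$, $B=A+E$, and $k\geq1$. Then
\begin{equation}\label{Pcoef}
\|\Pi_{k}\|_{2}\leq2\sqrt{2}\,\eta^{k},\qquad\|\Pi_{k}\|_{2}\leq2\|P_{A}^{\perp}F\|_{F}\|F\|_{F}^{k-1}.
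\end{equation}
If $\eta<1$, then
\begin{equation}\label{Prem}
\Big\|P_{B}-\sum_{j<k}\Pi_{j}\Big\|_{2}\leq2\sqrt{2}\,\eta^{k},\qquad\Big\|P_{B}-\sum_{j<k}\Pi_{j}\Big\|_{F}\leq2\|F\|_{F}^{k}.
\end{equation}
\end{lemma}

\begin{proof}
Since $E=FA$, the first estimate in~\eqref{Pcoef} and both estimates in~\eqref{Prem} follow from~\eqref{TPi}, \eqref{Ptail}, and Theorems~\ref{thm:F} and~\ref{thm:2}.

For the remaining estimate, homogeneity allows us to assume $\|F\|_{F}=1$. Put $P=P_{A}$ and $\zeta=\|P^{\perp}F\|_{F}\leq1$. We prove $\|\Pi_{k}\|_{2}\leq2\zeta$ by induction. The formula for $T_{1}$ gives $\Pi_{1}=P^{\perp}F+F^{\ast}P^{\perp}$, which settles $k=1$.

Let $k\geq2$. By~\eqref{TPi}, $P^{\perp}\Pi_{k}=P^{\perp}F\,AT_{k-1}$. Using $\|MN\|_{\rm tr}\leq\|M\|_{F}\|N\|_{F}$ and~\eqref{id2}, we get
\begin{displaymath}
\|P\Pi_{k}P^{\perp}\|_{\rm tr}\leq\|P^{\perp}\Pi_{k}\|_{\rm tr}\leq\zeta.
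\end{displaymath}
Next, $P_{B(t)}(P+tF)=P+tF$, because $P+tF=B(t)A^{\dagger}$. Thus $\Pi_{1}P=P^{\perp}F$ and $\Pi_{j}P=-\Pi_{j-1}F$ for $j\geq2$. These relations and their conjugate transposes give
\begin{displaymath}
P\Pi_{2}P=-F^{\ast}P^{\perp}F,\qquad P\Pi_{k}P=F^{\ast}\Pi_{k-2}F\quad(k\geq3).
\end{displaymath}
The first matrix has trace norm $\zeta^{2}\leq2\zeta$. The second has trace norm at most $\|\Pi_{k-2}\|_{2}\leq2\zeta$, by the induction hypothesis. Adding the blocks yields $\|\Pi_{k}\|_{\rm tr}\leq4\zeta$.

Finally, $\tr P_{B(t)}=n$ for small $t$, so the Hermitian matrix $\Pi_{k}$ has trace zero. Its positive eigenvalues and its negative eigenvalues each account for half of its trace norm. Hence $\|\Pi_{k}\|_{2}\leq\frac{1}{2}\|\Pi_{k}\|_{\rm tr}\leq2\zeta$.
\end{proof}

Now let $A\in\mathbb{C}^{m\times n}_{r}$ be arbitrary. The line $A+tE$ need not have constant rank even if $\rank(A+E)=r$. The two lines $A+tP_{A}E$ and $A+tEP_{A^{\ast}}$, however, have rank $r$ for small $t$. We expand
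\begin{displaymath}
(A+tP_{A}E)^{\dagger}=\sum_{i\geq0}D_{i}t^{i},\qquad P_{A+tEP_{A^{\ast}}}=\sum_{j\geq0}\Pi_{j}t^{j},
\end{displaymath}
and define
\begin{equation}\label{general}
T_{k}=\sum_{i+j=k}D_{i}\Pi_{j},\qquad S_{k}=T_{0}+\cdots+T_{k-1}.
\end{equation}
For $r=n$ this agrees with~\eqref{series}, since then $(P_{A}B(t))^{\dagger}B(t)=I$ for small $t$. In general, $T_{k}$ is a homogeneous polynomial of degree $k$ that does not involve the block $P_{A}^{\perp}EP_{A^{\ast}}^{\perp}$. The other three blocks of $E$ are local coordinates on $\mathbb{C}^{m\times n}_{r}$ near $A$. By the next theorem, $\sum_{k}T_{k}$ is the Taylor series of the MP inverse in these coordinates.

\begin{theorem}\label{thm:any}
Let $A$ and $B=A+E$ belong to $\mathbb{C}^{m\times n}_{r}$, and suppose that
\begin{displaymath}
\theta=\max\big\{\|EA^{\dagger}\|_{2},\|A^{\dagger}E\|_{2}\big\}<1.
\end{displaymath}
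Then $B^{\dagger}=\sum_{k\geq0}T_{k}$, with $T_{k}$ given by~\eqref{general}. For $k\geq1$,
\begin{align}
\|B^{\dagger}-S_{k}\|_{2}&\leq(4k+1)\frac{\|A^{\dagger}\|_{2}\,\theta^{k}}{1-\theta},\label{any2}\\
\|B^{\dagger}-S_{k}\|_{F}&\leq(2\sqrt{k}+3)\frac{\|A^{\dagger}\|_{2}^{k+1}\|E\|_{F}^{k}}{1-\theta}.\label{anyF}
\end{align}
The series can diverge when $\theta=1$. Already for $2\times2$ matrices, the factors $4k+1$ and $2\sqrt{k}+3$ cannot be replaced by numbers smaller than $(k+1)/2$ and $\sqrt{(k+1)/(2\mathrm{e})}$, respectively.
\end{theorem}

\begin{proof}
Let the columns of $U_{1}$ and $V_{1}$ be orthonormal bases of the ranges of $A$ and $A^{\ast}$. We apply the preceding results to the pairs $(AV_{1},EV_{1})$ and $(A^{\ast}U_{1},E^{\ast}U_{1})$, whose first members have full column rank. For these pairs the matrix $F$ equals $EA^{\dagger}$ and $(A^{\dagger}E)^{\ast}$, respectively. Moreover,
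\begin{displaymath}
P_{A+tEP_{A^{\ast}}}=P_{(A+tE)V_{1}},\qquad\big((A+tP_{A}E)^{\dagger}\big)^{\ast}=U_{1}\big((A+tE)^{\ast}U_{1}\big)^{\dagger}.
\end{displaymath}
Put $D=P_{A}B$. Since $\theta<1$, both $BV_{1}$ and $D$ have rank $r$. From $\|B^{\ast}U_{1}\mathbf{v}\|_{2}\geq(1-\theta)\|A^{\ast}U_{1}\mathbf{v}\|_{2}$ we obtain
\begin{equation}\label{Dnorm}
\|D^{\dagger}\|_{2}\leq\frac{\|A^{\dagger}\|_{2}}{1-\theta}.
\end{equation}
As $\rank(B)=r$, we have $P_{BV_{1}}=P_{B}$ and $D^{\dagger}B=D^{\dagger}D=B^{\dagger}B$. Therefore $B^{\dagger}=D^{\dagger}P_{B}$, and
\begin{equation}\label{split}
B^{\dagger}-S_{k}=\sum_{j=0}^{k-1}\Big(D^{\dagger}-\sum_{i<k-j}D_{i}\Big)\Pi_{j}+D^{\dagger}\Big(P_{B}-\sum_{j<k}\Pi_{j}\Big).
\end{equation}
We estimate the remainders of $D^{\dagger}$ by~\eqref{bound2} and the projection terms by Lemma~\ref{lem:proj}, noting that $\Pi_{0}=P_{A}$. The result is
\begin{displaymath}
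\|B^{\dagger}-S_{k}\|_{2}\leq\big(\sqrt{2}+4(k-1)+2\sqrt{2}\big)\|D^{\dagger}\|_{2}\,\theta^{k}.
\end{displaymath}
With~\eqref{Dnorm}, this proves~\eqref{any2} and the convergence of the series.

For~\eqref{anyF}, assume $E\neq0$ and put
\begin{displaymath}
\varepsilon=\|A^{\dagger}\|_{2}\|E\|_{F},\qquad\rho=\frac{\|P_{A}E\|_{F}}{\|E\|_{F}},\qquad\zeta=\frac{\|P_{A}^{\perp}E\|_{F}}{\|E\|_{F}}.
\end{displaymath}
Then $\|EA^{\dagger}\|_{F}\leq\varepsilon$, $\|A^{\dagger}E\|_{F}\leq\rho\varepsilon$, and $\|P_{A}^{\perp}EA^{\dagger}\|_{F}\leq\zeta\varepsilon$. In~\eqref{split} we now use~\eqref{boundF} and the second estimates in~\eqref{Pcoef} and~\eqref{Prem}:
\begin{displaymath}
\|B^{\dagger}-S_{k}\|_{F}\leq\Big(\rho^{k}+2\zeta\sum_{j=1}^{k-1}\rho^{k-j}+2\Big)\|D^{\dagger}\|_{2}\,\varepsilon^{k}.
\end{displaymath}
Since $\zeta^{2}=1-\rho^{2}$, the Cauchy--Schwarz inequality gives
\begin{displaymath}
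\zeta\sum_{i=0}^{k-1}\rho^{i}\leq\sqrt{k}\,\Big((1-\rho^{2})\sum_{i=0}^{k-1}\rho^{2i}\Big)^{1/2}\leq\sqrt{k}.
\end{displaymath}
This proves~\eqref{anyF}.

If $E=A$, then $\theta=1$ and $T_{k}=(-1)^{k}A^{\dagger}$, so the series diverges. For the lower bounds, fix real $x$ and $y>0$. For small $\tau>0$ put $\beta=1+\tau x$, $\mathbf{c}=(\beta,\tau y)^{T}$, and
\begin{displaymath}
A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\frac{\mathbf{c}\mathbf{c}^{T}}{\beta}=\begin{pmatrix}1+\tau x&\tau y\\ \tau y&\tau^{2}y^{2}/\beta\end{pmatrix},\qquad B^{\dagger}=\frac{\beta\,\mathbf{c}\mathbf{c}^{T}}{\|\mathbf{c}\|_{2}^{4}}.
\end{displaymath}
Because $T_{j}$ does not involve the lower right entry of $E$, we have $T_{j}=\tau^{j}M_{j}$, where $M_{j}$ is the $j$th Taylor coefficient of $B^{\dagger}$ in $\tau$. Thus $B^{\dagger}-S_{k}=\tau^{k}M_{k}+O(\tau^{k+1})$, while $\theta=\tau\sqrt{x^{2}+y^{2}}$ and $\|E\|_{F}\sim\tau\sqrt{x^{2}+2y^{2}}$.

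For a real symmetric $2\times2$ matrix $N$, let $\ell(N)=N_{11}-N_{22}+2\mathrm{i}N_{12}$. Its modulus is the distance between the eigenvalues of $N$, so $|\ell(N)|\leq\min\{2\|N\|_{2},\sqrt{2}\,\|N\|_{F}\}$. With $\omega=-x+\mathrm{i}y$, we find
\begin{displaymath}
\ell(B^{\dagger})=\frac{1+\tau x}{(1-\tau\omega)^{2}},\qquad\ell(M_{k})=\omega^{k-1}\big(-x+\mathrm{i}(k+1)y\big).
\end{displaymath}
The choice $(x,y)=(0,1)$ gives $\|M_{k}\|_{2}\geq(k+1)/2$. The choice $y^{2}=1/(k+1)$, $x^{2}=1-2y^{2}$ gives $|\omega|^{k-1}\geq(k/(k+1))^{k/2}\geq\mathrm{e}^{-1/2}$, and hence $\|M_{k}\|_{F}\geq\sqrt{(k+1)/(2\mathrm{e})}$. Letting $\tau\downarrow0$ finishes the proof.
\end{proof}

\begin{remark}
The growth in~\eqref{any2} can be avoided at the price of a higher degree. Under the assumptions of Theorem~\ref{thm:any}, let $X$ and $Y$ be the sums of the first $k$ Taylor coefficients of $(A+tEP_{A^{\ast}})^{\dagger}$ and $(A+tP_{A}E)^{\dagger}$. By~\eqref{bound2}, both $BB^{\dagger}-BX$ and $B^{\dagger}B-YB$ have spectral norm at most $\sqrt{2}\,\theta^{k}$. The polynomial $YBX=(YB)B^{\dagger}(BX)$ has degree at most $2k-1$ in $E$, and
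\begin{displaymath}
\|B^{\dagger}-YBX\|_{2}\leq\big(2\sqrt{2}\,\theta^{k}+2\theta^{2k}\big)\|B^{\dagger}\|_{2}.
\end{displaymath}
\end{remark}

When the rank is deficient, the entries of $E$ satisfy algebraic relations, so~\eqref{general} is not the only possible expansion. Our last theorem determines when some expansion extends~\eqref{Meng} to all orders without loss. A polynomial here means a matrix-valued polynomial in the real and imaginary parts of the entries.

\begin{theorem}\label{thm:class}
Let $1\leq r\leq\min\{m,n\}$. The following statements are equivalent.

{\rm (i)} For every $A\in\mathbb{C}^{m\times n}_{r}$ and every $k\geq1$, there is a polynomial $p$ of degree less than $k$ such that
\begin{equation}\label{allorder}
\|B^{\dagger}-p(E)\|_{F}\leq\|A^{\dagger}\|_{2}^{k}\|B^{\dagger}\|_{2}\|E\|_{F}^{k}\qquad\text{for all }B=A+E\in\mathbb{C}^{m\times n}_{r}.
\end{equation}

{\rm (ii)} Either $r=1$ or $r=\min\{m,n\}$.

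\noindent For every other rank, {\rm (i)} fails with $A=\diag(I_{r},0)$ and $k=3$.
\end{theorem}

\begin{proof}
For $r=\min\{m,n\}$, apply~\eqref{boundF} to $A$ or $A^{\ast}$. For nonzero column vectors $\mathbf{a}$ and $\mathbf{b}=\mathbf{a}+\mathbf{e}$, the identities~\eqref{id1} and~\eqref{id2} reduce to
\begin{equation}\label{vector}
\|\mathbf{b}^{\dagger}-S_{k}\|_{2}=\frac{\|\mathbf{e}\|_{2}^{k}}{\|\mathbf{a}\|_{2}^{k}\|\mathbf{b}\|_{2}}.
\end{equation}
If $B$ has rank one, then $B^{\dagger}=B^{\ast}/\|B\|_{F}^{2}$ has the same entries as the MP inverse of the vector formed by stacking the columns of $B$. Hence~\eqref{vector} gives~\eqref{allorder}, with equality, for $r=1$.

Now let $2\leq r<\min\{m,n\}$ and $A=\diag(I_{r},0)$, and suppose that $p$ satisfies~\eqref{allorder} with $k=3$.

\emph{Step 1: symmetry.} Consider the finite group of pairs $(U,V)$ of real signed permutation matrices with $UAV^{T}=A$. Each polynomial $V^{T}p(UEV^{T})U$ also satisfies~\eqref{allorder}, and so does their average. We may thus assume that
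\begin{equation}\label{equiv}
p(UEV^{T})^{T}=Up(E)^{T}V^{T}
\end{equation}
for all such pairs and all $E$. We shall use only real $E$, so we may also replace $p$ by its real part.

Restrict $E$ to be zero outside the rows and columns with indices $1$ and $r+1$, and write its submatrix on these indices as $Z=\left(\begin{smallmatrix}x&y\\z&w\end{smallmatrix}\right)$. Let $q(Z)$ be the corresponding submatrix of $p(E)^{T}$, and let $g(Z)$ be the $(2,2)$ entry of $p(E)$. Apply~\eqref{equiv} to the sign changes of row $r+1$ and of column $r+1$. It follows that only these monomials can occur:
\begin{equation}\label{monomials}
q_{11},\,g:\ 1,x,x^{2},y^{2},z^{2},w^{2};\qquad q_{12}:\ y,xy,zw;\qquad q_{21}:\ z,xz,yw;\qquad q_{22}:\ w,xw,yz.
\end{equation}
Interchanging the indices $1$ and $2$ in both rows and columns shows further that
\begin{equation}\label{swap}
q_{11}=g\qquad\text{when }x=y=z=0.
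\end{equation}

\emph{Step 2: comparison with rank one.} Put $J=\diag(1,0)$ and $h=\|J+Z\|_{F}^{2}=1+2x+\|Z\|_{F}^{2}$. The quadratic Taylor polynomial of $(J+Z)/h$ in the four variables $x,y,z,w$ is
\begin{displaymath}
q^{0}=\big(1-2x+4x^{2}-\|Z\|_{F}^{2}\big)J+(1-2x)Z.
\end{displaymath}
It also has the form~\eqref{monomials}. By~\eqref{vector}, the remainder $R=(J+Z)/h-q^{0}$ satisfies $\|R\|_{F}^{2}=\|Z\|_{F}^{6}/h$. Its entries other than $R_{11}$ are $\nu y$, $\nu z$, and $\nu w$, where $\nu=h^{-1}-1+2x$.

From now on let $x,y,z$ be small and $w=yz/(1+x)$. Then $B$ has rank $r$. Up to a permutation, $(B^{\dagger})^{T}$ is the direct sum of $(J+Z)/h$, $I_{r-1}$, and a zero block. By~\eqref{allorder}, both $q-q^{0}$ and $g-1$ are $O(\|Z\|_{F}^{3})$. Using~\eqref{monomials} and $w-yz=-xw$, we conclude that
\begin{displaymath}
q-q^{0}=w\begin{pmatrix}aw&bz\\cy&dx\end{pmatrix},\qquad g=1+a'w^{2},
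\end{displaymath}
for some real constants $a,a',b,c,d$. The coefficient of $w^{2}$ in $q_{11}$ is $a-1$, so~\eqref{swap} gives $a'=a-1$. In particular, $a^{2}+a'^{2}>0$.

If $h\leq1$, then $\|B^{\dagger}\|_{2}^{2}=1/h$, and~\eqref{allorder} implies
\begin{displaymath}
\|R-(q-q^{0})\|_{F}^{2}+(g-1)^{2}\leq\|R\|_{F}^{2}.
\end{displaymath}
For $w\neq0$ we expand, substitute $yz=(1+x)w$, and divide by $w^{2}$:
\begin{equation}\label{final}
(a^{2}+a'^{2})w^{2}+b^{2}z^{2}+c^{2}y^{2}+d^{2}x^{2}\leq2aR_{11}+2\nu\big((b+c)(1+x)+dx\big).
\end{equation}

\emph{Step 3: the contradiction.} Fix $\kappa>0$, take $x=-\tau$ and $y=z=\kappa\tau$, and let $\tau\downarrow0$. Then $h<1$ and $w\neq0$. Expanding $h^{-1}$ gives
\begin{displaymath}
\nu=(3-2\kappa^{2})\tau^{2}+O(\tau^{3}),\qquad R_{11}=(1-6\kappa^{2})\tau^{3}+O(\tau^{4}).
\end{displaymath}
For $\kappa^{2}=3/2$, the right-hand side of~\eqref{final} is $O(\tau^{3})$, which forces $b=c=d=0$. The inequality~\eqref{final} then requires $aR_{11}>0$ for every $\kappa>0$ and all sufficiently small $\tau$. This is impossible, because $1-6\kappa^{2}$ takes both signs.
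\end{proof}

\begin{remark}
Two constants remain undetermined. We do not claim that $3\sqrt{2}$ in~\eqref{boundU} is optimal. Also, for $2\leq r<\min\{m,n\}$, we do not know whether polynomials of degree less than $k$ other than $S_{k}$ can satisfy~\eqref{allorder} up to a factor independent of $k$.
\end{remark}

\end{document}
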